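\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\title{A Short Convergence Proof for Subspace Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\def\bA{\boldsymbol{A}}
\def\bB{\boldsymbol{B}}
\def\bD{\boldsymbol{D}}
\def\bI{\boldsymbol{I}}
\def\bP{\boldsymbol{P}}
\def\bW{\boldsymbol{W}}
\def\bPi{\boldsymbol{\Pi}}
\DeclareMathOperator{\Law}{\mathsf{Law}}

\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\begin{document}

\maketitle

\begin{abstract}
Subspace Langevin Monte Carlo (SLMC) samples from a high-dimensional distribution by moving, at each iteration, along one random eigenblock of a time-varying preconditioner. We give a short proof of the Wasserstein error bound of Maunu and Yao for this method. The proof couples each update to a Hamiltonian trajectory, after which the bound follows from one Taylor expansion and one completed square. It uses no stochastic calculus, covers the whole stated range of step sizes, and yields explicit constants and twice the contraction rate.
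\end{abstract}

\section{Introduction}

Langevin Monte Carlo (LMC) draws approximate samples from a density by adding Gaussian noise to gradient descent. In high dimensions a full gradient is expensive, and so it is natural to update only a few directions at a time. Random Coordinate Langevin Monte Carlo (RCLMC) \cite{ding2021} updates one coordinate. Subspace Langevin Monte Carlo (SLMC), introduced by Maunu and Yao \cite{maunu2024}, updates along a block of eigenvectors of a preconditioner that may change over time.

The main theorem of \cite{maunu2024} bounds the Wasserstein error of SLMC in terms of the smoothness of the potential along each block. Its proof, like that of \cite{ding2021}, compares the algorithm with a stationary Langevin diffusion in the chosen block. One must show that this diffusion preserves the target, bound a moment of its drift, and estimate its displacement. The errors are then treated block by block, with a separately weighted Young's inequality for each, and summed.

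We avoid most of this work by changing the process with which the algorithm is compared. This paper makes three contributions.
\begin{enumerate}
    \item We use the fact that an SLMC update is the second-order Taylor polynomial of a Hamiltonian trajectory. At equilibrium the velocity of this trajectory is exactly Gaussian, which bounds the Taylor remainder without any estimate on the size of the gradient.
    \item We add the remainders of all blocks into one vector before the block is drawn. This vector acts as an error in the full gradient, and completing a square gives the recursion. No weights need to be chosen.
    \item We obtain the theorem with explicit constants and twice the contraction rate, for every step size in its statement. The earlier arguments need a step size that is smaller by a factor of the condition number.
\end{enumerate}

\subsection{Structure of Paper}

Section \ref{sec:background} recalls the two classical facts that we use and reviews earlier work. Section \ref{sec:methods} defines the algorithm. Section \ref{sec:theory} states the assumptions and the theorem, and compares the new proof with the existing ones. Section \ref{sec:discussion} concludes. All proofs are in Appendix \ref{app:proofs}, and that of the main theorem is in Appendix \ref{app:thm}.

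\subsection{Notation}

The target is $\pi \propto \exp(-V)$ on $\R^d$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{\bB}^2 = x^T \bB x$ for a positive definite matrix $\bB$, and $\|X\|_{L^2}^2 = \E\|X\|^2$ for a random vector $X$. The Wasserstein distance in the norm $\|\cdot\|_{\bB}$ is given by
\[
    W_{2,\bB}^2(\mu,\nu) = \min\big\{ \E \|X-Z\|_{\bB}^2 : X \sim \mu,\ Z \sim \nu \big\},
\]
and $W_2 = W_{2,\bI}$.

\section{Background}
\label{sec:background}

Our argument needs one fact about gradient descent, given in Section \ref{subsec:lmc}, and one about Hamiltonian flows, given in Section \ref{subsec:ham}. Both are textbook results for smooth potentials. We include their proofs because $V$ is only assumed to have a Lipschitz gradient. Section \ref{subsec:related} describes related work.

\subsection{Langevin Monte Carlo}
\label{subsec:lmc}

One step of LMC with step size $\eta$ sends $x$ to
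\begin{equation}\label{eq:lmc}
    x - \eta \nabla V(x) + \sqrt{2\eta}\, \xi, \qquad \xi \sim N(0,\bI).
\end{equation}
For a strongly convex potential, the gradient step is a contraction. We need this for only one step size.

\begin{lem}\label{lem:gd}
    If $V$ is $m$-strongly convex and $\nabla V$ is $M$-Lipschitz, then the map $x \mapsto x - \nabla V(x)/M$ is $(1-m/M)$-Lipschitz.
\end{lem}

\subsection{Hamiltonian Flows}
\label{subsec:ham}

With $T = \sqrt{2\eta}$, the point \eqref{eq:lmc} is $x + T\xi - \frac{T^2}{2}\nabla V(x)$. This is the second-order Taylor polynomial, at time $T$, of the solution to $\ddot q = -\nabla V(q)$ with $q(0)=x$ and $\dot q(0) = \xi$. To confine the motion to the directions in the range of an orthogonal projection $\bPi$, we use the system
\begin{equation}\label{eq:ham}
    \dot q = \bPi p, \qquad \dot p = -\bPi \nabla V(q), \qquad (q,p) \in \R^d \times \R^d.
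\end{equation}

\begin{lem}\label{lem:ham}
    If $\nabla V$ is Lipschitz, then the flow of \eqref{eq:ham} exists for all time and preserves $\pi \otimes N(0,\bI)$.
\end{lem}

\subsection{Review of Related Work}
\label{subsec:related}

The closest works are \cite{maunu2024}, whose Theorem 3 is the result proved here, and \cite{ding2021}, which treats single coordinates without a preconditioner. We know of no other proof of this bound. Both adapt the argument of \cite{dalalyan2017,dalalyan2019}, in which the algorithm shares its noise with a process at equilibrium. We keep that outline.

Sharper bounds are known when all coordinates move at once. Durmus, Majewski, and Miasojedow \cite{durmus2019} improve the dependence on the condition number using convexity in Wasserstein space. Dalalyan and Karagulyan \cite{dalalyan2026} refine their bound by a short coupling with the Langevin diffusion. Pedrotti and Whalley \cite{pedrotti2026} use a Poisson equation to obtain a bias that is linear in the step size. These results do not cover random blocks.

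The tools in our proof come from two other lines of work. Lemma \ref{lem:ham} is the basis of Hamiltonian Monte Carlo \cite{duane1987}, and it is well known that LMC is unadjusted Hamiltonian Monte Carlo with one leapfrog step \cite{neal2011}. Comparison with the exact flow is a standard way to bound the bias of such samplers \cite{bourabee2021,durmus2024,gouraud2022,chen2026}. Our average over the random block is the usual computation for randomized block-coordinate fixed point iterations with errors; see Combettes and Pesquet \cite{combettes2019}. A full-gradient relative of the resulting inequality \eqref{eq:average} appears in \cite{pedrotti2026}. What we add is the coupling \eqref{eq:taylor}, which reduces the analysis of SLMC to these tools.

\section{The Subspace Langevin Algorithm}
\label{sec:methods}

We recall the method of \cite{maunu2024}. Let $\bA_0, \bA_1, \dots$ be positive definite preconditioners, let $r$ be the block size, and put $n = \lceil d/r \rceil$.

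\begin{defn}
    Split an orthonormal eigenbasis of $\bA_k$ into matrices $\bW_{1k}, \dots, \bW_{nk}$, each with between $1$ and $r$ columns. Let $\bD_{ik}$ be the diagonal matrix of the eigenvalues belonging to $\bW_{ik}$, and let $\bPi_{ik} = \bW_{ik}\bW_{ik}^T$. The $i$th eigenblock of $\bA_k$ is $\bW_{ik}\bD_{ik}\bW_{ik}^T = \bA_k \bPi_{ik}$.
\end{defn}

For each $k$, the projections $\bPi_{ik}$ have mutually orthogonal ranges, sum to $\bI$, and commute with $\bA_k$. SLMC draws an eigenblock $\bP_k$, with an associated step size $h_k$, and sets
\begin{equation}\label{eq:slmc}
    X_{k+1} = X_k - h_k \bP_k \nabla V(X_k) + \sqrt{2h_k}\, \bP_k^{1/2} \xi_k, \qquad k = 0,1,\dots,
\end{equation}
where $\xi_k \sim N(0,\bI)$. We write $\mu_k = \Law(X_k)$. We take $\mu_0$ to have a finite second moment, since the error bound is otherwise vacuous.

\section{Theoretical Analysis of Subspace Langevin Monte Carlo}
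\label{sec:theory}

Section \ref{subsec:assump} lists the hypotheses. Section \ref{subsec:conv} states the theorem and matches it with the statement in \cite{maunu2024}. Section \ref{subsec:compare} compares the proofs.

\subsection{Core Assumptions}
\label{subsec:assump}

The five assumptions are those of \cite{maunu2024}, in the same order, with the parts that we do not use removed.

\begin{assump}\label{as:cvx}
    There is $m>0$ such that $V - \frac m2 \|\cdot\|_{\bA_k^{-1}}^2$ is convex for every $k$.
\end{assump}

The second assumption limits the effect of changing the norm. In \cite{maunu2024} its last term is written $O(h_k^2)$, and we give the implied constant a name.

\begin{assump}\label{as:change}
    There is $K \geq 0$ such that, for every $k \geq 1$ and whichever block is drawn,
    \[
        W_{2,\bA_k^{-1}}^2(\mu_k,\pi) \leq W_{2,\bA_{k-1}^{-1}}^2(\mu_k,\pi) + K h_k^2.
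    \]
\end{assump}

The next two assumptions describe how the preconditioner and the block are chosen.

\begin{assump}\label{as:dep}
    The preconditioners and their eigenblocks are deterministic. They may depend on the laws of the iterates and on the laws of the derivatives of $V$ at the iterates.
\end{assump}

\begin{assump}\label{as:proj}
    At iteration $k$, an index $i_k$ is drawn with $\Pr(i_k = i) = \phi_{ik} > 0$, and $X_k$, $\xi_k$, $i_k$ are independent. When $i_k=i$, we use $\bP_k = \bA_k\bPi_{ik}$ and $h_k = h/\phi_{ik}$, where $h>0$ is fixed.
\end{assump}

The last assumption gives a global smoothness constant and one constant for each block.

\begin{assump}\label{as:sm}
    The potential $V$ is differentiable, and for all $i$, $k$, $x$, $y$,
    \begin{align*}
        \|\nabla V(x) - \nabla V(y)\|_{\bA_k} &\leq M_k \|x-y\|_{\bA_k^{-1}}, \\
        \|\bPi_{ik}(\nabla V(x) - \nabla V(y))\|_{\bA_k} &\leq M_{ik} \|x-y\|_{\bA_k^{-1}} \quad \text{if } x-y \in \operatorname{range}(\bPi_{ik}).
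    \end{align*}
\end{assump}

\subsection{Convergence of SLMC}
\label{subsec:conv}

The discretization error of iteration $k$ is measured by
\[
    \sigma_k = \frac1m \sum_{i=1}^n \frac{r h^2 M_{ik}^2}{\phi_{ik}}.
\]

\begin{thm}\label{thm:conv}
    Let Assumptions \ref{as:cvx}--\ref{as:sm} hold, and let $h \leq \min_i \phi_{ik}/M_k$ for all $k$. Then every iteration satisfies
    \begin{equation}\label{eq:onestep}
        W_{2,\bA_k^{-1}}^2(\mu_{k+1},\pi) \leq (1-hm)\, W_{2,\bA_k^{-1}}^2(\mu_k,\pi) + \tfrac29 \sigma_k,
    \end{equation}
    and, with $C = \frac29 + \frac{K}{rm}$, for every $N \geq 1$,
    \begin{equation}\label{eq:main}
        W_{2,\bA_N^{-1}}(\mu_N,\pi) \leq e^{-hmN/2}\, W_{2,\bA_0^{-1}}(\mu_0,\pi) + \sqrt{C \sum_{j=1}^N (1-hm)^{N-j} \sigma_{j-1}}.
    \end{equation}
\end{thm}

The proof is in Appendix \ref{app:thm}. It runs the flow \eqref{eq:ham} in every block, from the same point $Z \sim \pi$ and with the noise of the algorithm as the initial momentum. This shows that an SLMC step from $Z$ has law exactly $\pi$ once a small vector $R$ is added to the gradient. Since $R$ does not depend on which block is drawn, the average over the block can be computed directly.

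Theorem 3 of \cite{maunu2024} has an unspecified constant, and it has $e^{-hmN/4}$ and $1-hm/2$ in place of the smaller quantities $e^{-hmN/2}$ and $1-hm$. It therefore follows from \eqref{eq:main}. Two points about its notation need comment.

\begin{rem}\label{rem:const}
    The symbol $\lesssim$ in \cite{maunu2024} absorbs the $O(h_k^2)$ term of Assumption \ref{as:change}, and $K/(rm)$ is the explicit cost of doing so. No constant depending on $K$, $r$, and $d$ alone would work (Appendix \ref{app:examples}). For a fixed preconditioner, $K=0$ and $C=2/9$. Inequality \eqref{eq:onestep} does not use Assumption \ref{as:change}, so it can be combined with any other bound on the change of norm.
\end{rem}

\begin{rem}\label{rem:index}
    The $j$th summand in \eqref{eq:main} belongs to the $j$th step, from $X_{j-1}$ to $X_j$. In \cite{maunu2024} its constants carry the label $j$, whereas \eqref{eq:slmc} labels this step $j-1$. If the label is read literally, the bound still follows, with $C$ multiplied by $2+\sigma_0/\sigma_1$. Indeed, for $\rho = 1-hm/2 \geq 1/2$,
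    \[
        \sum_{j=1}^N \rho^{N-j}\sigma_{j-1} = \rho^{N-1}\sigma_0 + \frac1\rho\sum_{j=1}^{N-1}\rho^{N-j}\sigma_j \leq \Big(2+\frac{\sigma_0}{\sigma_1}\Big) \sum_{j=1}^N \rho^{N-j}\sigma_j.
    \]
    Under that reading, the constant must depend on iteration $0$ (Appendix \ref{app:examples}).
\end{rem}

\subsection{Discussion}
\label{subsec:compare}

We first compare with RCLMC. When the preconditioner, blocks, and probabilities do not depend on $k$, summing the geometric series in \eqref{eq:main} gives
\[
    W_{2,\bA^{-1}}(\mu_N,\pi) \leq e^{-hmN/2}\, W_{2,\bA^{-1}}(\mu_0,\pi) + \frac{\sqrt2}{3}\,\frac{\sqrt{rh}}{m} \sqrt{\sum_{i=1}^n \frac{M_{i0}^2}{\phi_{i0}}}.
\]
For $\bA=\bI$ and $r=1$, this is the Lipschitz-gradient bound of \cite{ding2021}, with the constant $5$ reduced to $\sqrt2/3$ and the rate doubled. The condition $h \leq m \min_i\phi_{i0}/(8M_0^2)$ of that paper is relaxed by a factor of $8M_0/m$.

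We next compare with the proof in \cite[Appendix A.4]{maunu2024}. For a uniform smoothness constant $M$, it uses $\|\nabla V(x)-\nabla V(y)\|_{\bA_k}^2 \leq M\|x-y\|_{\bA_k^{-1}}^2$, where the assumptions give $M^2$. With $M^2$, its contraction step requires $h \leq m\min_i\phi_{ik}/(4M^2)$. Theorem \ref{thm:conv} shows that the larger range stated there is nevertheless correct. Table \ref{tab:comp} lists the ingredients of the two arguments.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
 & Proof in \cite{maunu2024}, following \cite{ding2021} & This paper \\ \hline
Comparison process & stochastic differential equation & ordinary differential equation \\ \hline
Invariance of $\pi$ & stationarity of a block diffusion & Liouville's theorem \\ \hline
Moment of $\nabla V$ under $\pi$ & bounded using the generator & not needed \\ \hline
Displacement & drift and noise estimates & the velocity is Gaussian \\ \hline
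Combining blocks & Young's inequality for each block & one completed square \\ \hline
\end{tabular}
\caption{Ingredients of the two proofs of the error bound for SLMC.}
\label{tab:comp}
\end{table}

Finally, the constant in \eqref{eq:onestep} is close to the best possible. Take $d=r=1$, $V(x)=x^2/2$, $\bA_k=1$, $h=1$, and $\mu_0=\pi$. Then $\sigma_0=1$ and $\mu_1=N(0,2)$, so $2/9$ cannot be replaced by anything below $(\sqrt2-1)^2 > 1/6$.

\section{Discussion}
\label{sec:discussion}

We have derived the error bound for SLMC from the contraction of a gradient step and the invariance of the Gibbs measure under a Hamiltonian flow. The constants and the rate improve, but the bias has the same order as in \cite{maunu2024}. For $r=d$, smaller bounds on the bias are known \cite{durmus2019,dalalyan2026,pedrotti2026}, and it would be useful to extend them to random blocks. Preconditioners that depend on the realized iterates also remain outside our analysis.

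\appendix

\section{Supplementary Proofs}
\label{app:proofs}

In the first two proofs, $V_\epsilon$ is the convolution of $V$ with a smooth probability density supported in the ball of radius $\epsilon$. It is smooth, it inherits the strong convexity and gradient Lipschitz constants of $V$, and $\nabla V_\epsilon \to \nabla V$ uniformly on $\R^d$ as $\epsilon \to 0$.

\subsection{Proof of Lemma \ref{lem:gd}}

\begin{proof}
The Jacobian of $x \mapsto x-\nabla V_\epsilon(x)/M$ is symmetric with eigenvalues in $[0,1-m/M]$, so this map is $(1-m/M)$-Lipschitz. Let $\epsilon \to 0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ham}}

\begin{proof}
The vector field is Lipschitz, so its flow $\Phi_t$ exists for all $t$ and consists of homeomorphisms. The energy $H(q,p) = V(q)+\|p\|^2/2$ is conserved, because $\dot H = \langle \nabla V(q), \bPi p\rangle - \langle p, \bPi\nabla V(q)\rangle = 0$. Since $\pi \otimes N(0,\bI) \propto e^{-H}$, it remains to check that $\Phi_t$ preserves volume.

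The flow $\Phi_t^\epsilon$ associated with $V_\epsilon$ preserves volume by Liouville's theorem, as its vector field is smooth and has zero divergence. By Gr\"onwall's inequality, $\Phi_t^\epsilon \to \Phi_t$ uniformly on $\R^{2d}$. For continuous, compactly supported $f$, the functions $f\circ\Phi_t^\epsilon$ thus converge uniformly to $f \circ \Phi_t$, with supports in one compact set. Hence $\int f\circ\Phi_t = \int f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
\label{app:thm}

\begin{proof}
Fix $k$, and write $\bA,\bPi_i,\phi_i,M,M_i$ for $\bA_k,\bPi_{ik},\phi_{ik},M_k,M_{ik}$. To prove \eqref{eq:onestep} we may assume that $\bA=\bI$. Indeed, the substitution $x=\bA^{1/2}y$ turns $\|x\|_{\bA^{-1}}$ into $\|y\|$, and the new potential $V(\bA^{1/2}y)$ has gradient $\bA^{1/2}\nabla V(x)$. Since $\bPi_i$ commutes with $\bA^{1/2}$, the update \eqref{eq:slmc} and Assumptions \ref{as:cvx} and \ref{as:sm} at iteration $k$ keep their form and their constants, with $\bI$ in place of $\bA$.

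Let $(X,Z)$ be an optimal coupling of $\mu_k$ and $\pi$. Draw $\xi\sim N(0,\bI)$ and an index $J$ with $\Pr(J=i)=\phi_i$, independently of each other and of $(X,Z)$. Put $\eta_i = h/\phi_i \leq 1/M$ and $T_i=\sqrt{2\eta_i}$. Then
\[
    X' = X + T_J\bPi_J\xi - \eta_J\bPi_J\nabla V(X) \sim \mu_{k+1}.
\]

\emph{Taylor expansion.}
For each $i$, let $Q_i(t)$ be the position in \eqref{eq:ham} with $\bPi=\bPi_i$, started from $(q,p) = (Z,\xi)$. By Lemma \ref{lem:ham}, $Q_i(t)\sim\pi$ and $\dot Q_i(t)\sim N(0,\bPi_i)$ for all $t$. In particular, $\|Q_i(t)-Z\|_{L^2}\leq \int_0^t \|\dot Q_i(s)\|_{L^2}\,ds \leq t\sqrt r$. Since $\ddot Q_i=-\bPi_i\nabla V(Q_i)$, Taylor's formula gives
\[
    Q_i(T_i) = Z + T_i\bPi_i\xi - \eta_i\bPi_i\nabla V(Z) - \eta_i R_i,
\]
where
\[
    R_i = \frac1{\eta_i}\int_0^{T_i}(T_i-t)\,\bPi_i\big[\nabla V(Q_i(t))-\nabla V(Z)\big]\,dt.
\]
As $Q_i(t)-Z$ lies in the range of $\bPi_i$, Assumption \ref{as:sm} yields
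\[
    \|R_i\|_{L^2} \leq \frac{M_i\sqrt r}{\eta_i}\int_0^{T_i}(T_i-t)\,t\,dt = \frac{M_i\sqrt{2r\eta_i}}{3}.
\]
Let $R=\sum_i R_i$. The summands are orthogonal and $\bPi_iR=R_i$. Therefore
\begin{equation}\label{eq:taylor}
    Z' := Q_J(T_J) = Z + T_J\bPi_J\xi - \eta_J\bPi_J\big(\nabla V(Z)+R\big), \qquad \frac hm\,\E\|R\|^2 \leq \frac29\sigma_k.
\end{equation}
Since $J$ is independent of the trajectories, $Z'\sim\pi$.

\emph{Completing the square.}
Put $\Delta=Z-X$ and $G=\nabla V(Z)-\nabla V(X)+R$. Then $Z'-X'=\Delta-\eta_J\bPi_JG$, and $(\Delta,G)$ is independent of $J$. Averaging over $J$ alone, with $\phi_i\eta_i=h$ and $\eta_i\leq 1/M$,
\begin{align*}
    \E_J\|Z'-X'\|^2 &= \|\Delta\|^2 - 2h\langle\Delta,G\rangle + h\sum_i\eta_i\|\bPi_iG\|^2 \\
    &\leq \|\Delta\|^2 - 2h\langle\Delta,G\rangle + \frac hM\|G\|^2
    = (1-hM)\|\Delta\|^2 + hM\Big\|\Delta-\frac GM\Big\|^2.
\end{align*}
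By Lemma \ref{lem:gd} and the convexity of the square,
\[
    \Big\|\Delta-\frac GM\Big\|^2 \leq \Big[\Big(1-\frac mM\Big)\|\Delta\|+\frac mM\,\frac{\|R\|}{m}\Big]^2 \leq \Big(1-\frac mM\Big)\|\Delta\|^2+\frac{\|R\|^2}{mM}.
\]
Together these give
\begin{equation}\label{eq:average}
    \E_J\|Z'-X'\|^2 \leq (1-hm)\|\Delta\|^2+\frac hm\|R\|^2.
\end{equation}
Taking expectations and using \eqref{eq:taylor} proves \eqref{eq:onestep}.

\emph{Iteration.}
At iteration $k+1$ some block has probability at least $1/n$. By Assumption \ref{as:change}, passing from $\bA_k$ to $\bA_{k+1}$ on the left of \eqref{eq:onestep} therefore adds at most $Kn^2h^2$. This is at most $K\sigma_k/(rm)$, because $M_{ik}\geq m$ by strong convexity and $\sum_i 1/\phi_{ik}\geq n^2$ by Cauchy--Schwarz. Thus $w_k=W_{2,\bA_k^{-1}}(\mu_k,\pi)$ satisfies
\[
    w_{k+1}^2\leq(1-hm)\,w_k^2+C\sigma_k.
\]
Since $0\leq 1-hm\leq e^{-hm}$, iterating and taking square roots gives \eqref{eq:main}.
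\end{proof}

\subsection{Examples for Remarks \ref{rem:const} and \ref{rem:index}}
\label{app:examples}

These examples concern only the meaning of the constant in \cite{maunu2024} and are not used above. In both, $V(x)=\|x\|^2/2$ and $N=1$.

For Remark \ref{rem:const}, let $d=r=1$, $L\geq1$, and $\lambda>0$. Take $X_0=\sqrt L$, $\bA_0=\lambda L$, $\bA_k=\lambda$ for $k\geq1$, and $h=1/(2\lambda L)$. Then $m=\lambda$ and $M_k=M_{1k}=\bA_k$. The chain does not depend on $\lambda$. The only change of norm costs at most $W_2^2(\mu_1,\pi)/\lambda$, while $h^2$ is of order $\lambda^{-2}$, so Assumption \ref{as:change} holds with $K=1$ once $\lambda$ is small. However, $\lambda w_1^2\geq (\E X_1)^2 = L/4$, whereas $\lambda w_0^2\leq2$ and $\lambda\sigma_1\leq\lambda\sigma_0=1/4$. Letting $L\to\infty$ rules out a constant that depends only on $K$, $r$, and $d$.

For Remark \ref{rem:index}, take two coordinate blocks of size $r$, $\bA_k=\bI$, $\mu_0=\pi$, and $h\leq1/2$. Then $K=0$ and $m=M_k=M_{ik}=1$. Use the probabilities $(h,1-h)$ at iteration $0$ and $(1/2,1/2)$ afterwards, so that $\sigma_1=4rh^2$. The first block of $X_1$ has law $(1-h)N(0,\bI_r)+hN(0,2\bI_r)$. The function $x\mapsto\|\bPi_{1,0}\,x\|/\sqrt r$ is $r^{-1/2}$-Lipschitz. As $r\to\infty$, its laws under $\mu_1$ and $\pi$ converge to $(1-h)\delta_1+h\delta_{\sqrt2}$ and $\delta_1$. By lower semicontinuity of $W_2$,
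\[
    \liminf_{r\to\infty}\frac{W_2^2(\mu_1,\pi)}{\sigma_1}\geq\frac{(\sqrt2-1)^2}{4h}.
\]
The right side is unbounded as $h\to0$. Hence $\sigma_{j-1}$ cannot be replaced by $\sigma_j$ in \eqref{eq:main} at the cost of an absolute constant.

\end{document}
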